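# The computational cost of finding many subgroups in heterogeneous additive partially linear models with independent covariates

Claude

*Autonomous unpublished manuscript*

## Highlights

- Many separated additive subgroup functions are recovered from one response per subject.
- The cost is $p^{O(1+\log K/\log\Delta)}$ for $p$ independent covariates, $K$ balanced subgroups and separation $\Delta\gtrsim\log^2K$.
- No statistical query algorithm improves the order of the exponent when $p\ge\Delta^6$ and $K\ge\Delta^3$.

## Abstract

Each subject supplies one response, generated by a common linear part and one of $K$ unknown additive functions of $p$ covariates. We study the cost of recovering these functions when both $K$ and $p$ are large. The $p$ covariates are assumed independent, membership is independent of all covariates, and the subgroup proportions are of order $1/K$. Each additive component has total variation at most one, and the subgroup functions are at mutual $L_2$ distance at least $\Delta\ge C\log^2K$. Intercepts and errors may have unknown subgroup-specific laws of mean absolute size at most $\Delta/(C\sqrt{\log K})$. Given an accurate pilot estimate of the linear part, a new algorithm finds $K$ and all subgroup functions with $p^{O(1+\log K/\log\Delta)}$ observations and operations. For $p\ge\Delta^6$ and $K\ge\Delta^3$, we prove a statistical query lower bound with an exponent of the same order. Outside that range the algorithm is polynomial in $p$ and $K$. Without a limit on computation, polynomially many observations suffice already for $\Delta\ge C\sqrt{\log K}$. For a fixed model with Hölder components, a refinement step attains the univariate nonparametric rate.

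*Keywords:* Subgroup; Additive model; Mixture of regressions; Spline; Statistical query; Computational complexity

## 1. Introduction

This paper concerns the amount of computation needed to find latent subgroups in an additive regression. In precision medicine and marketing, a population may contain many types of subjects, each reacting in its own nonlinear way to many covariates. Usually each subject is seen only once. Trying all partitions of the sample is impossible, so it matters whether a fast method can be guaranteed to work.

Several approaches to subgroup analysis are available. Ma and Huang (2017) introduced concave pairwise fusion for linear models. Liu and Lin (2019) extended it to additive partially linear models. To gain speed, they multiplied the response by the spline basis and clustered the resulting vectors, turning a regression problem into a location problem. The theory in both papers concerns a local minimizer, and it does not show that the algorithm reaches that minimizer. Huang et al. (2013), Kitamura and Laage (2018) and Aragam and Yang (2023) studied identification and estimation for a fixed number of nonparametric regression functions.

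We work with the model of Liu and Lin (2019), with random membership:

$$y_i=\mathbf x_i^T\boldsymbol\beta+f_{s_i}(\mathbf z_i)+\epsilon_i,\qquad f_k(\mathbf z)=\sum_{j=1}^pf_{kj}(z_j).\tag{1.1}$$

The observations are independent and identically distributed. The label $s_i\in\{1,\dots,K\}$ is unobserved, and $K$ is unknown. The subgroup intercept is included in $\epsilon_i$, whose law may depend on $s_i$.

More is known about computation when the $f_k$ are linear. With Gaussian covariates, the dependence on $K$ was reduced from exponential (Li and Liang, 2018) to subexponential (Chen et al., 2020) and then to quasi-polynomial (Diakonikolas and Kane, 2020). Diakonikolas and Kane (2024) obtained polynomial-time density estimation at a constant noise level. A recent preprint (arXiv:2612.50967) gives a polynomial-time algorithm for mixtures of linear regressions.

Additive models present a further difficulty. In the Gaussian linear case, Hermite polynomials give unbiased estimates of all moments of the slopes. The corresponding spline statistics give only products of coefficients belonging to *different* covariates. The squares are missing, and with them the positive semidefinite moment matrices on which spectral methods depend.

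We determine the price of this loss. Let $\Delta$ be the separation between subgroup functions, on a scale where each component has total variation at most one. Assume independent covariates, balanced membership independent of them, moderate errors and $\Delta\ge C\log^2K$. We give an algorithm of cost

$$p^{O(1+\log K/\log\Delta)}.$$

It needs no starting value, no rank condition, no parametric error law and no bound on the ratio of the largest to the smallest distance between subgroups. Whenever this bound is superpolynomial in $p$ and $K$, we show that its exponent has the optimal order among statistical query algorithms. For that class, under our conditions, polynomial cost is therefore possible exactly when $\Delta$ is at least a fixed power of $\min(p,K)$.

The main new step is to replace each missing square by a small constant. This restores approximate positivity but destroys low rank. We prove that the number of relevant eigenvalues nevertheless remains $p^{O(1+\log K/\log\Delta)}$.

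Other ingredients are borrowed. Recursive compression of moments is due to Liu and Li (2022) and Diakonikolas and Kane (2024), and we store the result as a tensor train (Oseledets, 2011). Fourier methods for mixed regression appear in Chen et al. (2020). Rounds of covering and pruning are also used in arXiv:2612.50967. Our proposals imitate Tweedie's formula (Efron, 2011). The lower bound uses the orthogonality method of Blum et al. (1994) and is related to the parity construction of Chen and Moitra (2019).

Section 2 describes the procedure, and Section 3 states its properties and the lower bound. The proofs are in the Appendix. The results are theoretical: the constants are large, and no numerical study is reported.

## 2. Methodology

### 2.1. Spline approximation

Let $\mathbf z$ be uniform on $[0,1]^p$. We write $\|\cdot\|$ for the $L_2$ norm of a function and the Euclidean norm of a vector. Let $\mathcal A$ be the set of real additive functions whose components have mean zero and are bounded by 2. For a real additive $g$ with centered components, obtain $[g]\in\mathcal A$ by truncating each component to $[-1,1]$ and centering it again. Since the $f_{kj}$ will be centered and bounded by one,

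$$\|[g]-f_k\|\le\|g-f_k\|.$$

Let $\mathbf b(z)\in R^J$ be an orthonormal basis of the mean-zero splines of a fixed degree with equally spaced knots. Then $\sup_z\|\mathbf b(z)\|^2\le CJ$. Put $\mathbf B(\mathbf z)=(\mathbf b(z_1),\dots,\mathbf b(z_p))$, and let $\Pi$ be the orthogonal projection on the span of its entries. We identify a function in this span with its coefficient vector.

The search for subgroups uses degree zero and $J=p$, that is, step functions on $p+1$ cells. If each $f_{kj}$ has total variation at most one, step functions satisfy

$$\|f_k-\Pi f_k\|\le\tfrac12\sqrt{p/(J+1)}.\tag{2.1}$$

When $(s,\epsilon)$ is independent of the covariates, $E(y\mid\mathbf x,\mathbf z)$ is an ordinary additive partially linear model with coefficient $\boldsymbol\beta$. Pooled least squares then estimates $\boldsymbol\beta$ at the $\sqrt n$ rate under standard conditions (Li, 2000). We take an estimate $\widetilde{\boldsymbol\beta}$ from a separate sample as given, condition on it, and put

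$$\eta^2=E\{\mathbf x^T(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)\}^2.$$

Throughout the upper bounds, a *polynomial* is a function of $\xi=(\xi_1,\dots,\xi_p)$ that is affine in each block $\xi_j\in\mathbb C^J$. Its norm $\|P\|$ is the Euclidean norm of its coefficients. Independence gives

$$E|P(\mathbf B(\mathbf z))|^2=E|P(-\mathrm i\mathbf B(\mathbf z))|^2=\|P\|^2.\tag{2.2}$$

For a center $c\in\mathcal A$ and a small frequency $t>0$, define

$$\mathcal L_c(P)=E\big[e^{\mathrm it\{y-\mathbf x^T\boldsymbol\beta-c(\mathbf z)\}}P(-\mathrm i\mathbf B(\mathbf z))\big].$$

Let $\widehat{\mathcal L}_c(P)$ be the corresponding average over a fresh batch of observations, with $\widetilde{\boldsymbol\beta}$ in place of $\boldsymbol\beta$. For linear $P$, the first-order term in $t$ is the response times the spline basis, as in Liu and Lin (2019).

Put $v_k=t(f_k-c)$ and $\pi_k=P(s=k)$, and set

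$$a_{kj}=Ee^{\mathrm iv_{kj}},\quad a_k=\prod_ja_{kj},\quad \widetilde u_{kj}=-\mathrm i\Big(\frac{e^{\mathrm iv_{kj}}}{a_{kj}}-1\Big),\quad u_k=\Pi\sum_j\widetilde u_{kj}.$$

Also let $\lambda_k=\pi_kE(e^{\mathrm it\epsilon}\mid s=k)$ and $w_k=\lambda_ka_k$. Because $e^{\mathrm iv_k}=a_k\prod_j(1+\mathrm i\widetilde u_{kj})$ and each $\widetilde u_{kj}$ has mean zero,

$$\mathcal L_c(P)=\sum_{k=1}^Kw_kP(u_k).\tag{2.3}$$

Thus we can estimate moments of $K$ locations $u_k\approx t(f_k-c)$. Their weights $w_k\approx\pi_ke^{-\|v_k\|^2/2}$ suppress the subgroups far from $c$.

### 2.2. Subgroup identification procedure

The inputs are a lower bound $\alpha$ on the proportions, a lower bound $\Delta$ on the separation, and an error probability $\delta\in(0,1/2)$. With large absolute constants $A$ and $L$, put

$$\ell=\log(3/\alpha),\qquad m=\lceil L\ell\rceil,\qquad\theta=e^{-m},\qquad\tau=\Delta^{-1/8},\qquad\gamma=e^{-A^2\ell/400}.$$

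Suppose that every $f_k$ lies within distance $R$ of some member of a list of centers. Set $t=A\sqrt\ell/R$. The following three steps halve $R$. The first two are carried out for each center $c$.

**Compression.** Define $P\star P'$ by multiplying $P$ and $P'$ and replacing every product $\xi_{ja}\xi_{jb}$ within one block by $\tau^2 1\{a=b\}$. In terms of coefficient vectors,

$$(P\star P')(\xi)=P^T\Big\{\bigotimes_{j=1}^pM(\xi_j)\Big\}P',\qquad M(\xi_j)=\begin{pmatrix}1&\xi_j^T\\ \xi_j&\tau^2I\end{pmatrix}.\tag{2.4}$$

On a space of real polynomials, let $\widehat\Sigma$ be the symmetric form whose entries in an orthonormal basis are $\operatorname{Re}\widehat{\mathcal L}_c(P\star P')$.

We build spaces $U_{j,r}$ of real homogeneous polynomials of degree $r$ in $\xi_1,\dots,\xi_j$. Let $U_{j,0}$ be the constants, and let $U_{0,r}=\{0\}$ for $r\ge1$. Let $V_{j,r}$ be the span of the eigenvectors of $\widehat\Sigma$ on $U_{j,r}$ with eigenvalue above $\theta$. For $1\le j\le p$ and $1\le r\le m$, put

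$$U_{j,r}=U_{j-1,r}\oplus\operatorname{span}\{\xi_{ja}P:\ P\in V_{j-1,r-1},\ 1\le a\le J\}.\tag{2.5}$$

With an orthonormal basis $(P_\nu)$ of $U=\bigoplus_{r\le m}U_{p,r}$, define

$$\widehat N=\sum_\nu\widehat{\mathcal L}_c\{P_\nu(\cdot/2)\}\,P_\nu.\tag{2.6}$$

**Proposal.** Draw $\zeta$ uniformly from $[0,1]^p$ and form the candidate

$$c'=\Big[c+\frac2t\operatorname{Re}\frac{\nabla\widehat N(\mathbf B(\zeta))}{\widehat N(\mathbf B(\zeta))}\Big].\tag{2.7}$$

Discard the draw if the denominator vanishes. Make $\lceil e^{8A^2\ell}\log\{4p/(\alpha\delta)\}\rceil$ independent draws.

**Screening.** Pool all candidates and retain those with $|\widehat{\mathcal L}_{c'}(1)|\ge\gamma$. The new list is a maximal subset of these with pairwise distances above $R/4$.

Once $R\le\Delta/10$, the list $c_1,\dots,c_{\widehat K}$ is refined with $n$ new observations. Any spline degree and dimension $J$ may now be used. Set $t=A\sqrt\ell/\Delta$ and start from $g_k=c_k$, $\widehat\lambda_k=0$. Writing $\mathbb P_{\rm b}$ for a batch average, update all $k$ simultaneously by

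$$
\begin{aligned}
r_k&=e^{-\mathrm itg_k}\Big\{e^{\mathrm it(y-\mathbf x^T\widetilde{\boldsymbol\beta})}-\sum_{k'\ne k}\widehat\lambda_{k'}e^{\mathrm itg_{k'}}\Big\},\\
\widehat\lambda_k^+&=\mathbb P_{\rm b}r_k,\qquad g_k^+=\Big[\Pi g_k+\frac1t\operatorname{Re}\frac{\mathbb P_{\rm b}(-\mathrm i\mathbf Br_k)}{\widehat\lambda_k^+}\Big].
\end{aligned}\tag{2.8}
$$

Make $2\lceil\log_2n\rceil$ updates. The $\nu$th update from the end uses $\lfloor n/(2\nu^2)\rfloor$ fresh observations. Call the final functions $\widehat f_k$.

### 2.3. Algorithm

**Algorithm 1** Search for the subgroups

```
Require: α, Δ, δ.  Set R = √p and the list to {0}.
while R > Δ/10 do
    t = A√ℓ / R
    for each center c in the list do
        Build the spaces (2.5) and the polynomial (2.6)
        Draw candidates by (2.7)
    end for
    Screen the candidates to obtain the new list
    R = R/2
end while
Return the list and its length
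```

The polynomials are never expanded in monomials. An orthonormal basis of $\bigoplus_rU_{j,r}$ is stored as a matrix $O_j$, which expresses it through the previous basis tensored with $(1,\xi_j)$. The vector $\mathbf P_j$ of its values and the matrix $G_j$ of its $\star$-products at $\xi$ satisfy

$$\mathbf P_j=O_j^T\{\mathbf P_{j-1}\otimes(1,\xi_j)\},\qquad G_j=O_j^T\{G_{j-1}\otimes M(\xi_j)\}O_j.$$

Gradients follow by differentiating the first recursion. Each evaluation therefore costs a polynomial in $p$ and $\dim U$. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-cost operation.

## 3. Theoretical properties

Let $C_0$ be a sufficiently large absolute constant. We use the following conditions.

(C1) The covariates $z_1,\dots,z_p$ are independent and uniform on $[0,1]$. The pair $(s,\epsilon)$ is independent of $(\mathbf x,\mathbf z)$.

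(C2) Each $f_{kj}$ has mean zero and total variation at most one.

(C3) We have $\pi_k\ge\alpha$ for all $k$ and $\|f_k-f_{k'}\|\ge\Delta$ for $k\ne k'$, where $C_0\sqrt\ell\le\Delta\le\sqrt p$.

(C4) For every $k$, $E(|\epsilon|\mid s=k)\le\Delta/(C_0\sqrt\ell)$.

The two independence requirements in (C1) are substantive. Uniformity is a normalization for known continuous marginals, since monotone transformations preserve total variation. Condition (C2) fixes the scale and allows jumps. It forces $\Delta\le\sqrt p$ when $K\ge2$. Together with (C3), it implies that two subgroups differ in at least $\Delta^2$ covariates. Condition (C4) allows skewed, heavy-tailed and subgroup-specific errors.

The cost is measured by

$$\Gamma=p^{\,1+\ell/\log\Delta}.$$

Note that $K\le1/\alpha\le e^\ell$ and $\Gamma\ge pe^{2\ell}$.

**Theorem 1.** *Assume (C1)–(C4) and $\Delta\ge C_0\ell^2$. There are an absolute constant $C$ and a batch size depending only on $\Gamma$ and $\delta$ with the following property. If $\eta\le\Gamma^{-C}$, then with probability at least $1-\delta$ Algorithm 1 uses at most $(\Gamma/\delta)^C$ observations and operations, and after relabeling*

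$$\widehat K=K,\qquad\max_k\|c_k-f_k\|\le\Delta/10.$$

The cost is polynomial in $p$ and $1/\alpha$ whenever $\Delta\ge\min(p,1/\alpha)^a$ for a fixed $a>0$. For example, if the subgroups differ by a fixed amount in a fixed fraction of the covariates, then $\Delta\asymp\sqrt p$. In that case up to $\exp(cp^{1/4})$ balanced subgroups are found in time polynomial in $p$ and $K$.

Individual labels need not be recoverable. With equal proportions and standard normal errors of density $\phi$, every classification rule is correct with probability at most

$$K^{-1}E\int\max_k\phi\{y-f_k(\mathbf z)\}\,dy\le(1+p)/K.$$

Theorem 1 therefore covers cases in which almost every subject is necessarily misclassified.

**Theorem 2.** *Assume (C1)–(C4), and start the refinement from $c_1,\dots,c_K\in\mathcal A$ with $\|c_k-f_k\|\le\Delta/10$. Let $\omega=\max_k\|f_k-\Pi f_k\|$. There is a constant $C$, depending only on the spline degree, with the following property. If $\omega\le1$, $\eta\le e^{-C\ell}$, $n\ge3$ and $n/\log^3n\ge e^{C\ell}pJ\log(1/\delta)$, then with probability at least $1-\delta$,*

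$$\max_k\|\widehat f_k-f_k\|\le2\omega+\frac C\alpha\Big\{\Delta\sqrt{\frac{pJ\log(1/\delta)}n}+\eta\Big\}.$$

Overlap between the subgroups thus leaves no persistent bias. We do not claim that the factor $\Delta/\alpha$ is optimal.

**Corollary 1.** *Assume (C1)–(C4) and $\Delta\ge C_0\ell^2$.*

*(a) Let $0<\varepsilon<1$ and $\eta\le\varepsilon\Gamma^{-C}$. With $\{\Gamma/(\varepsilon\delta)\}^C$ observations and operations, the procedure gives $\widehat K=K$ and $\max_k\|\widehat f_k-f_k\|\le\varepsilon$ with probability at least $1-\delta$.*

*(b) Fix the model and let the total sample size $n$ tend to infinity. Suppose that all $f_{kj}$ are Hölder smooth of order $\kappa$ and that $\eta=O_p(n^{-1/2})$. With splines of degree at least $\kappa$ and $J\asymp n^{1/(2\kappa+1)}$,*

$$P(\widehat K=K)\to1,\qquad\max_k\|\widehat f_k-f_k\|=O_p(n^{-\kappa/(2\kappa+1)}).$$

The exponent in (b) is optimal even for observed labels (Stone, 1985).

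We next show that $\Gamma$ is the right measure of cost. A *statistical query algorithm* with tolerance $\varrho$ adaptively chooses functions $\psi(\mathbf z,y)\in[-1,1]$ and receives their expectations with arbitrary errors of size at most $\varrho$ (Kearns, 1998). Algorithm 1 uses the data only through averages of functions with second moments at most $\Gamma^C$. After truncation of these functions, and for fixed $\delta$, it is such an algorithm with $\Gamma^{O(1)}$ queries of tolerance $\Gamma^{-O(1)}$.

**Theorem 3.** *Let $\Delta\ge C_0\ell^2$, $p\ge\Delta^6$ and $1/\alpha\ge\Delta^3$. There is a finite family of models satisfying (C1)–(C4), with $\boldsymbol\beta=0$, standard normal errors, a common $K$ and equal proportions, for which the following holds. Take any randomized statistical query algorithm making at most $\Gamma^{1/64}$ queries of tolerance $\Gamma^{-1/64}$ and returning one function. For some model in the family and some admissible answers, its output has distance less than $\Delta/2$ from a subgroup function with probability at most $3\Gamma^{-1/64}$.*

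*If also $p\le e^\Delta$, every nonzero component can be taken of the form $\frac14\cos\{2\pi(z+\text{constant})\}$.*

So finding even one subgroup function roughly is hard, and for $p\le e^\Delta$ smoothness does not help. If $p<\Delta^6$ or $1/\alpha<\Delta^3$, then $\Gamma$ is already polynomial in $p/\alpha$. If instead $\log\Delta=o\{\min(\log p,\ell)\}$, the lower bound is superpolynomial in $p/\alpha$. The last theorem shows that this obstacle is computational.

**Theorem 4.** *Assume (C1)–(C4) and $\eta\le e^{-C\ell}$. An estimator with unrestricted running time achieves $\widehat K=K$ and $\max_k\|c_k-f_k\|\le\Delta/10$, with probability at least $1-\delta$, from $(p/\alpha)^C\log(1/\delta)$ observations.*

Theorems 2 and 4 need only $\Delta\ge C_0\sqrt\ell$. The computational cost in the range $C_0\sqrt\ell\le\Delta<C_0\ell^2$ is not determined here.

## Appendix. Proofs of main results

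The constants are chosen in the order $A$, $L$, $C_0$, each large in terms of the earlier ones. The letter $C$ and the symbol $O(\cdot)$ stand for constants independent of these three, except in exponents of $\Gamma$ and in sample size requirements. A quantity is called *small* if enlarging $C_0$ makes it less than any prescribed constant.

Every frequency used satisfies $t\le10A\sqrt\ell/\Delta$. By (C3) and (C4), both $t$ and $|\lambda_k/\pi_k-1|$ are small.

### A.1. A preliminary lemma

**Lemma 1.** *Let $v=t(g-g')$ with $g,g'\in\mathcal A$. Define $a_j$, $a$ and $\widetilde u=\sum_j\widetilde u_j$ from $v$ as in Section 2.1. Then:*

*(a) $\sum_j\log a_j=-\|v\|^2/2+O(t\|v\|^2)$. Moreover, $e^{-\|v\|^2}\le|a|\le e^{-\|v\|^2/3}$ and $|a-1|\le\|v\|$.*

*(b) $\sup|\widetilde u_j|\le Ct$ and $\|\widetilde u-v\|\le Ct\|v\|$.*

*(c) $|a_j|^2(1+\|\widetilde u_j\|^2)=1$.*

*(d) For complex additive functions $h,h'$, possibly with constant terms,*
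$$|E(e^{\mathrm iv}hh')|\le Ce^{-\|v\|^2/4}\|h\|\|h'\|.$$

**Proof.** We have $Ev_j=0$ and $|v_j|\le4t$. Hence $a_j=1-\|v_j\|^2/2+O(t\|v_j\|^2)$ and $\widetilde u_j=v_j+O(v_j^2+\|v_j\|^2)$. Together with $|e^{\mathrm iv}-1|\le|v|$, these give (a) and (b). Part (c) follows by taking the squared norm of $e^{\mathrm iv_j}=a_j(1+\mathrm i\widetilde u_j)$.

For (d), let $\widetilde E$ denote integration against $\prod_j(1+\mathrm i\widetilde u_j)$. Each factor has integral one and modulus at most 2. Thus

$$E(e^{\mathrm iv}hh')=a\Big[\widetilde Eh\,\widetilde Eh'+\sum_j\{\widetilde E(h_jh_j')-\widetilde Eh_j\,\widetilde Eh_j'\}\Big].$$

Here $|\widetilde Eh|\le(1+\|\widetilde u\|)\|h\|$, and the sum is $O(\|h\|\|h'\|)$. Now apply (a) and (b). ∎

### A.2. Proof of Theorem 1

Since $\Delta\ge C_0\ell^2$,

$$tm/\tau\le20AL\,\ell^{3/2}\Delta^{-7/8}\le20AL\,\Delta^{-1/8}\quad\text{is small.}\tag{A.1}$$

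Fix a center $c$. All centers are step functions on the search grid. Call $k$ *near* if $\|v_k\|\le12\sqrt m$, and *far* otherwise. As $\Pi$ averages over cells, Lemma 1 gives $\sup|u_{kj}|\le Ct$ and $\|u_k\|\le1.1\|v_k\|$ for all $k$. For near $k$, Lemma 1 and (2.1) give

$$\|u_k-v_k\|\le Ct\sqrt m,\qquad\arg w_k\text{ is small.}\tag{A.2}$$

If $P$ has degree at most $m$, then $\sum_{j,a}\|\partial_{ja}P\|^2\le m\|P\|^2$. By the Cauchy–Schwarz inequality, the derivative in a complex direction $h$ has operator norm at most $\sqrt m\|h\|$. Taylor's formula gives

$$\|P(h+\cdot)-P\|\le(e^{\sqrt m\|h\|}-1)\|P\|.\tag{A.3}$$

Write $(T_hP)(\xi)=P(h+\tau\xi)$ and $h_k=\operatorname{Re}u_k$, and put

$$S(P)=\sum_{k\text{ near}}|w_k|\,\|T_{h_k}P\|^2.$$

**Lemma 2.** *Let $P,P'$ be real polynomials of degree at most $m$ and norm one. Then:*

*(a) $\|P\star P'\|\le4^m$.*

*(b) $|P(u_k)|\le2\|T_{h_k}P\|$ for near $k$.*

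*(c) $\frac12S(P)-\theta/8\le\operatorname{Re}\mathcal L_c(P\star P)\le2S(P)+\theta/8$.*

**Proof.** The coefficient of a monomial $\mu$ in $P\star P'$ is

$$\sum_{\mu=\mu_1\mu_2}\sum_\sigma\tau^{2\deg\sigma}P_{\sigma\mu_1}P'_{\sigma\mu_2},$$

where the monomials $\sigma,\mu_1,\mu_2$ use disjoint blocks. There are at most $4^m$ factorizations of $\mu$. Two applications of the Cauchy–Schwarz inequality give

$$\|P\star P'\|^2\le4^m\sum_{\sigma,\mu_1}P_{\sigma\mu_1}^2\sum_{\sigma,\mu_2}(P'_{\sigma\mu_2})^2\le4^m2^m2^m.$$

This proves (a).

For the other parts, use the factorization

$$M(u_j)=\begin{pmatrix}1&0\\u_j&\tau I\end{pmatrix}\begin{pmatrix}1&0\\0&I-u_ju_j^T/\tau^2\end{pmatrix}\begin{pmatrix}1&u_j^T\\0&\tau I\end{pmatrix}.$$

The last factor performs the substitution $\xi_j\mapsto u_j+\tau\xi_j$. By (2.4),

$$(P\star P)(u_k)=(T_{u_k}P)^TD_k(T_{u_k}P),\tag{A.4}$$

where $D_k$ is the tensor product of the middle factors. It preserves the set of blocks used by a monomial. On degrees at most $m$ we therefore have $\|D_k-I\|\le(1+Ct^2/\tau^2)^m-1$, which is small by (A.1).

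Let $k$ be near. The polynomial $T_{u_k}P$ is the translate of the real polynomial $T_{h_k}P$ by $\mathrm i\operatorname{Im}u_k/\tau$. By (A.1)–(A.3), the norm of their difference is a small multiple of $\|T_{h_k}P\|$. Since $P(u_k)$ is the constant term of $T_{u_k}P$, (b) follows. Moreover, (A.4) equals $\|T_{h_k}P\|^2$ times a complex number close to one. As $\arg w_k$ is small, the near terms contribute between $S(P)/2$ and $2S(P)$ to $\operatorname{Re}\mathcal L_c(P\star P)$.

For far $k$, use $\|T_{u_k}P\|\le\|P(u_k+\cdot)\|\le e^{\sqrt m\|u_k\|}$. This gives

$$|w_k(P\star P)(u_k)|\le2\pi_k\exp(-\|v_k\|^2/3+2.2\sqrt m\|v_k\|)\le2\pi_ke^{-21m}.$$

These terms sum to at most $\theta/8$, which proves (c). ∎

Set

$$d=\lceil120m/\log\Delta\rceil,\qquad D_*=1+mpJ\alpha^{-1}(1+pJ)^d,\qquad\varepsilon_*=\frac{\min(\theta,\gamma)}{8\cdot4^mD_*}.$$

Both $D_*$ and $1/\varepsilon_*$ are at most $\Gamma^C$. Call an average *accurate* if $|\widehat{\mathcal L}_c(P)-\mathcal L_c(P)|\le\varepsilon_*\|P\|$.

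For a polynomial $H$ with homogeneous parts $H^{(r)}$, let $\|H\|_*^2=\sum_r(1+r)\|H^{(r)}\|^2$. Define

$$\Psi_k(\xi)=\prod_j(1+u_{kj}^T\xi_j/2),\qquad N=\sum_{k\text{ near}}w_k\Psi_k.$$

**Lemma 3.** *If the averages in the compression step are accurate, then $\dim U\le D_*$ and $\|\widehat N-N\|_*\le e^{-m/3}$.*

**Proof.** We bound the dimension by induction on $j$. Suppose that $\dim U_{j,r}\le D_*$. By Lemma 2(a), the error in $\widehat\Sigma$ has operator norm at most $\theta/8$. Hence, for unit $P\in U_{j,r}$,

$$\tfrac12S(P)-\theta/4\le\widehat\Sigma(P,P)\le2S(P)+\theta/4.\tag{A.5}$$

Suppose that $\dim V_{j,r}>K(1+pJ)^d$. Counting linear conditions, we find a unit $P\in V_{j,r}$ whose derivatives of orders $0,\dots,d-1$ vanish at every near $h_k$. Then

$$\|T_{h_k}P\|^2\le\tau^{2d}\|P(h_k+\cdot)\|^2\le\Delta^{-d/4}e^{27m}\le e^{-3m}.$$

Now (A.5) gives $\widehat\Sigma(P,P)\le\theta$, contrary to the definition of $V_{j,r}$. So each step of (2.5) adds at most $JK(1+pJ)^d$ dimensions. There are $mp$ steps, which completes the induction.

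For real $P$, the coefficient inner product of $\Psi_k$ with $P$ is $P(u_k/2)$. By (2.3), the population version of $\widehat N$ is thus the projection of $\sum_{k=1}^Kw_k\Psi_k$ on the complex span of $U$. The difference $\widehat N-N$ has four sources.

*Sampling.* This contributes at most $\varepsilon_*\sqrt{(m+1)D_*}\le\theta$.

*Far subgroups.* By (A.3), the part of $\Psi_k$ of degree at most $m$ has norm at most $e^{\sqrt m\|u_k\|}$. As in Lemma 2, the far subgroups contribute at most $\sqrt{m+1}\,e^{-21m}$.

*Degrees above $m$.* By Lemma 1(c), the polynomial $\prod_j(1+u_{kj}^T\xi_j)$ has norm at most $1/|a_k|$. In $\Psi_k$, its part of degree $r$ is multiplied by $2^{-r}$. These degrees contribute at most $\sqrt{m+2}\,2^{-m}$.

*Discarded eigenvectors.* Fix a near $k$. Let $P$ be a real unit vector of $U_{j,r}$ orthogonal to $V_{j,r}$. Then $S(P)\le5\theta/2$ by (A.5). Homogeneity and Lemma 2(b) give

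$$|P(u_k/2)|^2\le|P(u_k)|^2\le10\theta/|w_k|.$$

Let $\Psi_{k,j}$ be the product of the first $j$ factors of $\Psi_k$. Treating real and imaginary parts separately, the projection of $\Psi_{k,j}^{(r)}$ on $U_{j,r}\ominus V_{j,r}$ has squared norm at most $20\theta/|w_k|$.

Put $e_j=\sum_{r\le m}\operatorname{dist}(\Psi_{k,j}^{(r)},U_{j,r})^2$, where distances are to complex spans. Then $e_0=0$, and

$$\Psi_{k,j}^{(r)}=\Psi_{k,j-1}^{(r)}+\tfrac12(u_{kj}^T\xi_j)\Psi_{k,j-1}^{(r-1)}.$$

This is an orthogonal decomposition matching (2.5). Therefore

$$e_j\le e_{j-1}+\tfrac14\|u_{kj}\|^2\big(e_{j-1}+20m\theta/|w_k|\big).$$

Since $1+x/4\le\sqrt{1+x}$ on $[0,1]$, Lemma 1(c) yields

$$e_p\le\frac{20m\theta}{|w_k|}\prod_j\big(1+\|u_{kj}\|^2/4\big)\le\frac{20m\theta}{|w_k||a_k|}.$$

Hence $|w_k|^2e_p\le20m\theta\pi_k$. Summing over $k$, this source contributes at most $\sqrt{20m(m+1)K\theta}$.

The total is at most $Cm\,e^{\ell/2-m/2}$, which is below $e^{-m/3}$ for large $L$. ∎

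**Lemma 4.** *Suppose that $\|f_1-c\|\le R$ and $\|\widehat N-N\|_*\le e^{-m/3}$. With probability at least $e^{-8A^2\ell}$, one draw in (2.7) satisfies*

$$t\|c'-f_1\|\le C_1\sqrt\ell.$$

*The constant $C_1$ does not depend on $A$.*

**Proof.** We have $\|v_1\|\le A\sqrt\ell$, so the index 1 is near once $L\ge A^2$. Let $Q$ be the law on $[0,1]^p$ with density $\prod_j\{1+\frac52v_{1j}(\zeta_j)\}$. Its marginal densities lie between 0 and 2.

For near $k$, regard $u_{kj}$ as a step function and write

$$\log(1+u_{kj}/2)=v_{kj}/2+\rho_{kj},\qquad\rho_{kj}=\tfrac12(u_{kj}-v_{kj})-\tfrac18u_{kj}^2+O(|u_{kj}|^3).$$

By (A.2),

$$\sup|\rho_{kj}|\le Ct,\qquad\sum_j\|\rho_{kj}\|^2\le Ct^2m,\qquad\sum_jE\rho_{kj}=-\tfrac18\|v_k\|^2+O(tm).$$

Passing to $Q$ changes the last sum by at most $\frac52\|v_1\|(\sum_j\|\rho_{kj}\|^2)^{1/2}=O(tm)$.

Put $d_k=\|v_k-v_1\|$. Apply Bernstein's inequality under $Q$ to real and imaginary parts, with a union bound over $K\le e^\ell$ indices. We obtain an event $G$ with $Q(G)\ge1/2$ on which, for all near $k$,

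$$
\begin{aligned}
\sum_j\rho_{kj}(\zeta_j)&=-\tfrac18\|v_k\|^2+O(tm),\\
(v_k-v_1)(\zeta)&=\tfrac52\langle v_k-v_1,v_1\rangle+O(\sqrt\ell\,d_k+t\ell),\\
v_1(\zeta)&=\tfrac52\|v_1\|^2+O(\sqrt\ell\,\|v_1\|+t\ell).
\end{aligned}
$$

Let $\xi=\mathbf B(\zeta)$ and $W_k=w_k\Psi_k(\xi)$. On $G$, every $\arg W_k$ is small, and Lemma 1(a) gives

$$\log|W_k|=\log\pi_k-\tfrac58\|v_k\|^2+\tfrac12v_k(\zeta)+O(1).$$

Since $\|v_k\|^2-\|v_1\|^2=d_k^2+2\langle v_k-v_1,v_1\rangle$, the inner products cancel in the ratio of $W_k$ to $W_1$. Thus

$$\log|W_k/W_1|\le-\tfrac58d_k^2+C\sqrt\ell\,d_k+C\ell\le C\ell-d_k^2/2.\tag{A.6}$$

Similarly, $\log|W_1|\ge\frac58\|v_1\|^2-C\sqrt\ell\|v_1\|-C\ell\ge-C\ell$. Consequently

$$|N(\xi)|\ge\tfrac12\sum_{k\text{ near}}|W_k|\ge e^{-C\ell}.\tag{A.7}$$

Differentiation gives $2\nabla N(\xi)=\sum_kW_ku_k'$, where $u_{kj}'=u_{kj}/\{1+u_{kj}(\zeta_j)/2\}$. Here $\|u_k'-v_k\|\le Ct\sqrt m\le1$. Therefore, on $G$,

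$$\Big\|\frac{2\nabla N(\xi)}{N(\xi)}-v_1\Big\|\le\frac{2\sum_k|W_k|(d_k+1)}{\sum_k|W_k|}\le C\sqrt\ell.\tag{A.8}$$

For the last inequality, split the sum at a large absolute multiple of $\sqrt\ell$, and apply (A.6) and $K\le e^\ell$ to the larger $d_k$.

We now return to the uniform law. The density of $Q$ has second moment $\prod_j(1+\frac{25}4\|v_{1j}\|^2)\le e^{7A^2\ell}$. By the Cauchy–Schwarz inequality, $G$ has uniform probability at least $\frac14e^{-7A^2\ell}$.

For $H=\widehat N-N$, (2.2) gives

$$E\{|H(\xi)|^2+\|\nabla H(\xi)\|^2\}=\|H\|_*^2\le e^{-2m/3}.$$

So $|H(\xi)|$ and $\|\nabla H(\xi)\|$ are at most $e^{-m/6}$, except with probability $e^{-m/3}$. Take $L$ large in terms of $A$. The part of $G$ outside this exceptional event has probability at least $e^{-8A^2\ell}$. On it, (A.7) shows that replacing $N$ by $\widehat N$ changes the left side of (A.8) by at most one. Taking real parts and applying $[\cdot]$ cannot increase the error. ∎

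**Completion of the proof.** Suppose that a round starts with at most $K$ centers and that every $f_k$ is within $R$ of one of them. This holds in the first round. Suppose also that all averages are accurate.

By Lemmas 3 and 4, each $f_k$ has a candidate within $C_1R/A\le R/4$, except with probability $\alpha\delta/(4p)$. Apply (2.3) with such a candidate $c'$ as the center. Its near weights have small arguments, and its far weights have total modulus at most $e^{-48m}$. Hence, for large $A$ and $L$,

$$|\mathcal L_{c'}(1)|\ge\tfrac12\alpha e^{-C_1^2\ell}-e^{-48m}\ge2\gamma.$$

This candidate is therefore retained.

Conversely, every retained candidate satisfies

$$\gamma/2\le|\mathcal L_{c'}(1)|\le\max_k\exp(-t^2\|f_k-c'\|^2/3).\tag{A.9}$$

As $\gamma=e^{-t^2R^2/400}$, it lies within $R/8$ of some $f_k$ when $A$ is large. Two members of the new list cannot both be that close to the same $f_k$. The new list thus has at most $K$ members. By maximality, every $f_k$ is within $R/2$ of one of them.

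When $R\le\Delta/10$, distinct subgroups need distinct centers, so $\widehat K=K$. There are at most $p$ rounds. The proposals therefore fail with total probability at most $\delta/4$.

Until a failure occurs, the algorithm computes at most $\Gamma^C\log(1/\delta)$ averages. By (2.2), an average over $n'$ fresh observations has variance at most $\|P\|^2/n'$ and bias at most $t\eta\|P\|$. If $\eta\le\varepsilon_*/2$, Chebyshev's inequality shows that a batch size $n'=(\Gamma/\delta)^{O(1)}$ makes all of them accurate with probability at least $1-\delta/2$. The operation count follows from Section 2.3 and Lemma 3. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Here $t\Delta=A\sqrt\ell$. At a given update, put $v_k=t(f_k-g_k)$, define $a_k$ and $u_k$ from $v_k$, and let

$$\mathcal E=\max_k\|v_k\|+\tfrac14\max_k|\widehat\lambda_k/\lambda_k-1|.$$

Initially $\mathcal E\le t\Delta/10+1/4\le t\Delta/8$. We analyze one update under the assumption $\mathcal E\le t\Delta/8$.

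With $\boldsymbol\beta$ in place of $\widetilde{\boldsymbol\beta}$, the expectation of $(1,-\mathrm i\mathbf B)r_k$ is $\lambda_ka_k(1,u_k)$ plus terms from the other subgroups. For $k'\ne k$, these terms come from

$$\lambda_{k'}e^{\mathrm itf_{k'}}-\widehat\lambda_{k'}e^{\mathrm itg_{k'}}=(\lambda_{k'}-\widehat\lambda_{k'})e^{\mathrm itg_{k'}}+\mathrm i\lambda_{k'}v_{k'}\int_0^1e^{\mathrm i(tg_{k'}+\sigma v_{k'})}d\sigma.$$

Every function on the segment from $g_{k'}$ to $f_{k'}$ belongs to $\mathcal A$ and is at distance at least $3\Delta/4$ from $g_k$. Apply Lemma 1(d) with $h$ any unit combination of the entries of $(1,\mathbf B)$, and with $h'=1$ or $h'=v_{k'}$. The other subgroups contribute a vector of norm at most $Ce^{-t^2\Delta^2/8}\mathcal E$.

By Bessel's inequality, using $\widetilde{\boldsymbol\beta}$ adds a bias of norm at most $t\eta$. Each summand in the batch average has norm at most $C(1+\mathcal E)\sqrt{pJ}$. Consider the $\nu$th update from the end, and apply the bounded differences inequality to the norm of the centered average. Except with probability $2^{-\nu}\delta$, the sampling error plus this bias is at most $C(1+\mathcal E)s_\nu$ for every $k$, where

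$$s_\nu=\nu^{3/2}\sqrt{pJ\ell\log(1/\delta)/n}+t\eta.$$

Since $|\lambda_ka_k|\ge\frac12\alpha e^{-\mathcal E^2}$, the batch average equals $\lambda_ka_k(1+x_0,\ u_k+x_1)$ with

$$(1+\mathcal E)(|x_0|+\|x_1\|)\le\chi:=C\alpha^{-1}e^{2\mathcal E^2}\big(e^{-t^2\Delta^2/8}\mathcal E+s_\nu\big).$$

The first term of $\chi$ is at most $Ce^{\ell-3A^2\ell/32}\mathcal E$. The second is below any prescribed constant if the constant in Theorem 2 is large. In particular $|x_0|\le1/2$.

Using $t\Pi g_k+\Pi v_k=t\Pi f_k$ and Lemma 1(a,b), we obtain

$$t\|g_k^+-f_k\|\le t\omega+Ct\mathcal E+C\chi,\qquad|\widehat\lambda_k^+/\lambda_k-1|\le\mathcal E+\chi.$$

For large $A$ and small $t$, it follows that

$$\mathcal E^+\le\tfrac12\mathcal E+t\omega+C\alpha^{-1}e^{2\mathcal E^2}s_\nu.\tag{A.10}$$

Under the hypotheses, the last two terms sum to at most $1/5$. Hence $\mathcal E\le t\Delta/8$ persists, and $\mathcal E\le1$ holds from update $\lceil\log_2n\rceil$ on. Iterating (A.10) over the remaining updates gives

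$$\mathcal E_{\rm final}\le n^{-1}+2t\omega+C\alpha^{-1}\sum_{\nu\ge1}2^{-\nu}s_\nu.$$

Division by $t=A\sqrt\ell/\Delta$ proves Theorem 2.

For Corollary 1(a), apply Theorems 1 and 2 with error probability $\delta/2$ each. Use step functions with $J=\lceil4p/\varepsilon^2\rceil$, so that $2\omega\le\varepsilon/2$ by (2.1). All integrals in (2.8) are then finite sums.

For (b), give half of the sample to Algorithm 1, with $\delta\to0$ slowly enough. Apply Theorem 2 to the other half, using the spline approximation bound $\omega=O(J^{-\kappa})$ (de Boor, 2001). ∎

### A.4. Proof of Theorem 3

Choose primes $q\in[32\Delta^2,64\Delta^2]$ and $q'\in[p/(2q),p/q]$, and put $r=\lfloor\log(1/\alpha)/\log q\rfloor$. For $C_0\ge128$, the assumptions imply

$$2q\le\Delta^3\le\sqrt p\le q',\qquad1\le r\le\Delta\le\sqrt q/2,\qquad\Gamma\le p^{8r}.\tag{A.11}$$

The last bound follows from $\log(1/\alpha)<(r+1)\log q\le6r\log\Delta$.

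**The family.** In the general case take $h(z)=\frac14\cos(2\pi\lfloor qz\rfloor/q)$. In the smooth case take $h(z)=\frac14\cos(2\pi z)$. Both functions have period one, mean zero and total variation at most one over a period. For $b,b'\in\mathbb F_q$,

$$\|h\|^2=\tfrac1{32},\qquad\|h(\cdot+b/q)-h(\cdot+b'/q)\|^2=\tfrac1{16}\big[1-\cos\{2\pi(b-b')/q\}\big].$$

Label $(q-1)q'$ of the covariates by the pairs in $\{1,\dots,q-1\}\times\mathbb F_{q'}$. A model is indexed by a univariate polynomial $\varphi$ of degree at most $r$ over $\mathbb F_{q'}$. Its active covariates are the pairs $(j,\varphi(j))$, as in the designs of Nisan and Wigderson (1994). There are at least $p^{(r+1)/2}$ models, and any two share at most $r$ active covariates.

Each model has $K=q^r\le1/\alpha$ equally likely subgroups. They are indexed by the polynomials $a$ over $\mathbb F_q$ of degree at most $r$ with $a(0)=0$:

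$$f_{\varphi,a}(\mathbf z)=\sum_{j=1}^{q-1}h\big(z_{(j,\varphi(j))}+a(j)/q\big).$$

Weil's (1948) bound states that $|\sum_{j\in\mathbb F_q}e^{2\pi\mathrm ia(j)/q}|\le(r-1)\sqrt q$ for every nonconstant $a$ of degree at most $r<q$. Thus, for $a\ne a'$,

$$\|f_{\varphi,a}-f_{\varphi,a'}\|^2\ge\{q-(r-1)\sqrt q\}/16\ge q/32\ge\Delta^2.$$

So (C1)–(C4) hold.

Functions from different models have squared distance at least $2(q-1-r)/32\ge\Delta^2$, because of their unshared covariates. A given output can therefore be successful for at most one model.

**Orthogonality.** Let $F_\varphi(\mathbf z,y)$ be the density in model $\varphi$. Let $\overline F_\varphi$ be the density obtained when $a(1),\dots,a(q-1)$ are replaced by independent uniform elements of $\mathbb F_q$. Put $D_\varphi=F_\varphi-\overline F_\varphi$.

Any $r$ of the values $a(j)$ are independent and uniform, by invertibility of the Vandermonde matrix. Condition on at most $r$ active covariates. Whatever the shifts, the other summands are independent copies of $h$ evaluated at a uniform point. Hence $y$ has the same conditional law under both densities. In other words, $D_\varphi(\cdot,y)$ has conditional mean zero given any $r$ or fewer active covariates.

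For $\varphi\ne\varphi'$, condition on the shared covariates. The two functions then depend on disjoint sets of independent variables, so $\int D_\varphi D_{\varphi'}\,d\mathbf z=0$ for every $y$.

Let $\mu(y)=1/\{\pi(1+y^2)\}$. Both densities are bounded by $(2\pi)^{-1/2}$, and both give $Ey^2\le1+q/32$. Thus

$$\iint D_\varphi^2/\mu\;d\mathbf z\,dy\le\sqrt{2\pi}\,(2+q/32)\le q.$$

For any query $|\psi|\le1$, the function $\psi\mu$ has norm at most one in $L_2(1/\mu)$. Bessel's inequality gives

$$\sum_\varphi\Big(\iint\psi D_\varphi\Big)^2\le q.\tag{A.12}$$

**A common reference law.** Let $F_0(\mathbf z,y)=\overline F_\varphi(\mathbf 0,y)$, which does not depend on $\varphi$. Put $\varrho=\Gamma^{-1/64}$.

In the general case, the law of $h(z+b/q)$ for uniform $b\in\mathbb F_q$ does not depend on $z$. Hence $\overline F_\varphi=F_0$.

In the smooth case, the first $q-1$ moments of this law do not depend on $z$. Use the Hermite expansion $\phi(y-x)=\phi(y)\sum_\nu x^\nu H_\nu(y)/\nu!$, in which $\int|H_\nu|\phi\le\sqrt{\nu!}$. After convolution with $\phi$, two laws on $[-1/4,1/4]$ with the same first $q-1$ moments are at $L_1$ distance at most

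$$2\sum_{\nu\ge q}4^{-\nu}/\sqrt{\nu!}\le4^{-q}.$$

Replacing the independent summands one at a time gives $\|\overline F_\varphi-F_0\|_1\le q4^{-q}\le e^{-q}$. Since $p\le e^\Delta$, (A.11) gives $\varrho\ge p^{-r/8}\ge e^{-\Delta^2/8}\ge2e^{-q}$.

In both cases, therefore, $\|\overline F_\varphi-F_0\|_1\le\varrho/2$.

**The adversary.** Answer each query by its expectation under $F_0$ whenever this is admissible, and truthfully otherwise. By (A.12), the reference answer to a given query is inadmissible for at most $4q/\varrho^2$ models.

Fix the internal randomness of the algorithm, and consider the run in which it receives only reference answers. This is the actual run for all but $4q\Gamma^{3/64}$ models, and its output is successful for at most one model. By (A.11), the fraction of models on which the algorithm succeeds is at most

$$\frac{1+4q\Gamma^{3/64}}{p^{(r+1)/2}}\le3\Gamma^{3/64}p^{-r/2}\le3\Gamma^{-1/64}.$$

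Averaging over the internal randomness completes the proof. ∎

### A.5. Proof of Theorem 4

Take all additive step functions on the search grid whose components have values in $p^{-1/2}\mathbb Z\cap[-1,1]$, and center their components. The logarithm of their number is $O(p^2\log p)$. By (2.1), each $f_k$ is within distance 2 of one of them.

Apply the screening step once to all these candidates, with $R=\Delta/5$ and a single common sample. By Hoeffding's inequality and the bound on $\eta$, a sample of size $C\gamma^{-2}\{p^2\log p+\log(1/\delta)\}$ estimates every $\mathcal L_{c'}(1)$ to within $\gamma/2$, with probability at least $1-\delta$.

Suppose that $\|c'-f_k\|\le2$. By Lemma 1(a), the $k$th weight in (2.3) has modulus at least $\alpha/2$. The other weights have total modulus at most $e^{-t^2\Delta^2/12}\le e^{-2A^2\ell}$. Hence $|\mathcal L_{c'}(1)|\ge\alpha/4\ge2\gamma$, and $c'$ is retained.

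By (A.9), every retained candidate is within $R/8$ of some $f_k$. As in the proof of Theorem 1, the maximal separated subset has exactly $K$ members and covers the $f_k$ at distance $R/2=\Delta/10$. ∎

## References

Aragam, B., Yang, R., 2023. Uniform consistency in nonparametric mixture models. Ann. Statist. 51, 362–390.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S., 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: Proc. STOC.

de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer, New York.

Chen, S., Li, J., Song, Z., 2020. Learning mixtures of linear regressions in subexponential time via Fourier moments. In: Proc. STOC.

Chen, S., Moitra, A., 2019. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In: Proc. STOC.

Diakonikolas, I., Kane, D.M., 2020. Small covers for near-zero sets of polynomials and learning latent variable models. In: Proc. FOCS. arXiv:2012.07774.

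Diakonikolas, I., Kane, D.M., 2024. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Efron, B., 2011. Tweedie's formula and selection bias. J. Amer. Statist. Assoc. 106, 1602–1614.

Huang, M., Li, R., Wang, S., 2013. Nonparametric mixture of regression models. J. Amer. Statist. Assoc. 108, 929–941.

Kearns, M., 1998. Efficient noise-tolerant learning from statistical queries. J. ACM 45, 983–1006.

Kitamura, Y., Laage, L., 2018. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

Li, Q., 2000. Efficient estimation of additive partially linear models. Internat. Econom. Rev. 41, 1073–1092.

Li, Y., Liang, Y., 2018. Learning mixtures of linear regressions with nearly optimal complexity. In: Proc. COLT.

Liu, A., Li, J., 2022. Clustering mixtures with almost optimal separation in polynomial time. In: Proc. STOC.

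Liu, L., Lin, L., 2019. Subgroup analysis for heterogeneous additive partially linear models and its application to car sales data. Comput. Statist. Data Anal. 138, 239–259.

Ma, S., Huang, J., 2017. A concave pairwise fusion approach to subgroup analysis. J. Amer. Statist. Assoc. 112, 410–423.

Nisan, N., Wigderson, A., 1994. Hardness vs randomness. J. Comput. System Sci. 49, 149–167.

Oseledets, I.V., 2011. Tensor-train decomposition. SIAM J. Sci. Comput. 33, 2295–2317.

Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

Weil, A., 1948. On some exponential sums. Proc. Natl. Acad. Sci. USA 34, 204–207.
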